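\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gap}{gap}

\title{No Prior Makes Exponential Reweighing Optimal\\ for Long-term Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far from optimal the general aggregating algorithm of Korotin,
V'yugin and Burnaev can be after the best possible tuning. This algorithm
forecasts $D$ steps ahead by exponential reweighing, starting from a prior on
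sequences of experts. For $D=1$, a suitable prior attains the minimax regret
$\ln|S|$ with respect to any finite class $S$ of sequences. For every $D\ge2$ we
construct classes of periodic sequences of two experts whose minimax regret is
still $(1+o(1))\ln|S|$, although every prior and every admissible learning rate
give regret $(D-o(1))\ln|S|$ in long games. The factor $D$ is the largest
possible, since replication always gives $D\ln|S|$. We also find an exact formula
for the minimax regret of an arbitrary finite class.
\end{abstract}

\section{Introduction}

In long-term prediction with experts' advice, a master algorithm must merge the
forecasts of $N$ experts $D$ steps before the outcome becomes known. The data may
be chosen by an adversary. We compare the master with the best member of a finite
class $S$ of sequences of experts. Constant sequences give the usual regret with
respect to the best expert. Other classes describe switching or seasonal
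behavior. In this section the loss function is $1$-exponentially concave, and
``minimax'' refers to the hardest such loss, the mixloss.

For $D=1$ one method solves the problem for all classes. The algorithm $G_1(p)$
of \citet{Vovk99} applies exponential reweighing to a prior $p$ on sequences. It
contains the aggregating algorithm $V_1$ of \citet{Vovk98}, Fixed Share of
\citet{HW98} and many other strategies (see \citealp{KdR13}). With the uniform
prior on $S$ it has regret $\ln|S|$, and no algorithm can guarantee less.

For $D>1$ the standard tool is the replication method of \citet{WO02}, extended
to variable delays by \citet{JGS13}. It splits time into the grids
$GR_d=\{t: t\equiv d \pmod D\}$ and gives each grid its own one-step-ahead
algorithm. This yields regret $D\ln|S|$, and the method is minimax when $S$
consists of the constant sequences.

\citet{KVB18} introduced a long-term version $G_D(p)$ of Vovk's algorithm. The
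prior decides how much information passes between the grids. One choice gives the
replicated algorithm $V_D$, another gives their fully connected algorithm
$V_D^{FC}$, and arbitrary intermediate connections are allowed. They leave two
issues open. Their conclusion asks for a simple loss bound for $G_D(p)$ with a
general prior. Their Subsection~4.1 and Appendix~A leave it undecided whether
replication stays optimal for comparators other than the best expert. Together
these lead to the question of this article: \emph{when replication is not
optimal, can a well-chosen prior do what the optimal algorithm does?}

The answer is negative in the strongest quantitative sense. For all $D\ge 2$ and
large $k$ we construct a class $S$ of sequences of two experts with
$\ln|S|=k+O(\ln(Dk))$ and the following worst-case regrets in long games. The
implied constants are absolute.
\begin{center}
\begin{tabular}{ll}
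\hline
the best algorithm & $k+O(D\ln(Dk))$\\
the best replicated algorithm & $Dk\pm O(D\ln(Dk))$\\
$G_D(p)$ with the best prior and learning rate & $Dk\pm O(D\ln(Dk))$\\
\hline
\end{tabular}
\end{center}
So the horizon costs the best algorithm only a lower-order term, while the whole
family $G_D(p)$ is asymptotically no better than replication. The prior is
unrestricted. It may depend on the length of the game, it need not be Markov or
stationary, and it may charge sequences outside $S$.

Later work on non-replicated algorithms gives upper bounds. \citet{KVB20} bound
the loss of $G_D(p)$ for any prior and bounded losses, with an extra term of order
$\eta DT$ for learning rate $\eta$ and game length $T$. \citet{QEZ25} treat
exponentially concave online optimization, where their logarithmic bound is
multiplied by the maximal delay. An additive cost of delay is known for
stochastic data (see \citealp{JGS13}), whereas our data are adversarial.

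We know of two negative results close to ours. \citet{EJQRZ26} show that, for
linear losses and variable delays, independent copies of optimistic mirror descent
lose a factor of order $\sqrt{\ln\sigma}$, where $\sigma$ is the maximal number of
pending steps. This does not concern algorithms that share information between
copies. \citet{Ryabko16} shows, without delay, that for a certain uncountable set
of predictors every Bayesian mixture with a prior \emph{concentrated on that set}
has linear regret, although sublinear regret is possible. Such a restriction on
the prior would be too strong here, because even the prior of $V_D$ charges
sequences outside its comparator class. We know of no earlier result separating
$G_D(p)$ with all priors from the minimax regret.

\medskip
\noindent\textbf{This article makes three contributions.}
\begin{enumerate}
\item A lower bound for $G_D(p)$ that holds for all priors and learning rates
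(Theorem~\ref{th-lower}). It shows that the worst ratio between the regret of the
best-tuned $G_D(p)$ and the minimax regret is exactly $D$
(Corollary~\ref{cor-ratio}).
\item A time-independent upper bound for the same class, in which the horizon
enters only additively (Theorem~\ref{th-upper}).
\item An exact expression for the minimax regret of any finite class at any
horizon (Theorem~\ref{th-value}).
\end{enumerate}

Section~\ref{sec-prelim} defines the game and relates it to particular loss
functions.

Section~\ref{sec-general} recalls algorithm $G_D(p)$ and gives the results that
hold for all classes.

Section~\ref{sec-class} builds the class and bounds its minimax regret.

Section~\ref{sec-lower} proves the lower bounds, for replicated algorithms in
Subsection~\ref{sub-repl} and for $G_D(p)$ in Subsection~\ref{sub-lower}.

Appendix~\ref{app-value} contains the proof of the minimax formula.

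\section{Preliminaries}
\label{sec-prelim}

Vectors are set in bold, with coordinates as superscripts, and $\Delta_N$ is the
closed probability simplex. We write $\Ent$ for entropy, $I$ for mutual
information and $\KL$ for relative entropy, all in nats. On a finite probability
space we identify a $\sigma$-algebra with a random variable generating it. We will
use the Gibbs inequality: for distributions $\alpha,\beta$ on a finite set and a
function $f$ with values in $[-\infty,\infty)$,
\begin{equation}
\E_\alpha f\le \KL(\alpha\|\beta)+\ln \E_\beta e^{f}.
\label{gibbs}
\end{equation}

\subsection{A Game of Long-Term Forecasting against Sequences of Experts}

Let $\mathcal N$ be a pool of $N$ experts and let $D\ge1$ be the horizon.

\bigskip
\noindent\textbf{Protocol} (Forecasting $D$ steps ahead under the mixloss)
{\small
\medskip\hrule\medskip
\noindent\textbf{FOR} $t=1,\dots,T$
\begin{enumerate}
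\item The algorithm sets weights $\bm w_t\in\Delta_N$ using only
$\bm l_1,\dots,\bm l_{t-D}$.
\item The experts suffer losses $\bm l_t\in[0,\infty)^N$.
\item The algorithm suffers the mixloss $h_t=-\ln\sum_n w_t^n e^{-l_t^n}$.
\end{enumerate}
\noindent\textbf{ENDFOR}
\medskip\hrule
}
\bigskip

A \emph{class} $S$ is a finite set of infinite sequences $s=(s_1,s_2,\dots)$ of
experts. The regret and the time-independent minimax regret are
\[
R_T(S)=\max_{s\in S}\sum_{t=1}^T\big(h_t-l_t^{s_t}\big),\qquad
R_D^*(S)=\inf_{\text{algorithms}}\ \sup_{T,\ \bm l_1,\dots,\bm l_T}R_T(S).
\]
Since $h_t$ is convex in $\bm w_t$, it is enough to consider deterministic
algorithms.

\subsection{Exponentially concave loss functions}
\label{sub-loss}

Our protocol is an instance of that of \citet{KVB18}: the forecasts lie in
$\Delta_N$, expert $n$ always names the $n$-th vertex, the outcomes lie in
$(0,1]^N$, and $\lambda(\omega,\gamma)=-\ln\langle\omega,\gamma\rangle$. This loss
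is $\eta$-exponentially concave exactly when $\eta\le1$.

\emph{Upper bounds} for this game hold for every $1$-exponentially concave loss,
because the weighted average of the experts' forecasts then loses at most the
mixloss. Other constants of exponential concavity reduce to this case by scaling.

Our main \emph{lower bound} needs very little from the loss function. Take
$\mathcal N=\{0,1\}$, let $w_t$ be the weight of expert $1$, and let
$g_t=l_t^0-l_t^1$ be its advantage. Then
\begin{equation}
h_t-l_t^{s_t}=g_ts_t-a(w_t,g_t),\qquad\text{where } a(w,g)=\ln(1-w+we^{g}).
\label{two-experts}
\end{equation}
We will use only that $a$ is continuous and satisfies
\begin{align}
|a(w,g)-gw|&\le g^2/2 &&\text{for } |g|\le 1/2,\label{a1}\\
a(w,g)&\le (g+g^2/2+g^3)\,w &&\text{for } 0\le g\le 1/4.\label{a2}
\end{align}
The first inequality follows from Hoeffding's lemma and the second from
$a(w,g)\le(e^g-1)w$.

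Hence that lower bound also holds for two familiar bounded Lipschitz
$1$-exponentially concave losses, with the weighted average as the aggregated
forecast. For the binary log loss with forecasts in $[1/6,5/6]$, the outcome $1$
and the forecasts $1/2$ and $e^g/2$ give the same function $a$. For the square
loss $\frac12(\omega-\gamma)^2$ on $[0,1]$, let the outcome be $0$, and let the
worse and the better expert forecast $1$ and $x=\sqrt{1-2|g|}$. Then
$a(w,g)=gw+\frac12w(1-w)(1-x)^2$, which again satisfies \eqref{a1} and
\eqref{a2}.\footnote{Indeed, $1-x=2|g|/(1+x)\le 2|g|$. Also
$(1-x)^2\le g^2/x\le g^2(1+2g)$ for $0\le g\le1/4$.}

\section{Competing with an Arbitrary Class of Sequences}
\label{sec-general}

\subsection{General Model}

The algorithm of \citet{KVB18} has two parameters: a distribution $p$ on
$\mathcal N^T$ and a learning rate $\eta$ for which the loss is
$\eta$-exponentially concave. In our game this means $0<\eta\le1$. The weight of
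an expert is the posterior probability that it is the active one.

\bigskip
\noindent\textbf{Algorithm $G_D(p)$} (Exponential reweighing with prior $p$ and
rate $\eta$)
{\small
\medskip\hrule\medskip
\noindent For every step $t$ and expert $n$, with $y=(y_1,\dots,y_T)$ drawn from
$p$, set
\[
w_t^n=\frac{\E_p\big[\mathbf 1\{y_t=n\}\exp\big(-\eta\sum_{\tau\le t-D}
l_\tau^{y_\tau}\big)\big]}{\E_p\big[\exp\big(-\eta\sum_{\tau\le t-D}
l_\tau^{y_\tau}\big)\big]}.
\]
\hrule
}
\bigskip

We allow the parameters to be tuned both to the class and to the length of the
game. The best time-independent bound available in this family is then
\[
R_D^G(S)=\sup_T\ \inf_{p,\ 0<\eta\le1}\ \sup_{\bm l_1,\dots,\bm l_T}R_T(S),
\]
where the regret is that of $G_D(p)$.

\subsection{Optimal Approach: the Minimax Regret}

\begin{theorem}
\label{th-value}
For every class $S$ and horizon $D$,
\begin{equation}
R_D^*(S)=\sup\ \sum_{t=1}^T I(s_t;\F_t\mid\F_{t-D}).
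\label{value}
\end{equation}
The supremum is over all $T$ and all finite probability spaces carrying a random
sequence $s\in S$ and a filtration $\F_1\subset\dots\subset\F_T$, with $\F_t$
trivial for $t\le0$. Some algorithm attains $R_D^*(S)$.
\end{theorem}

The proof is in Appendix~\ref{app-value}. It combines minimax duality for regret
\citep{AABR09,LS19} with the bound of \citet{BC88} on the value of information in
portfolio selection.

\begin{corollary}
\label{cor-sandwich}
Every class satisfies $R_D^*(S)\ge\ln|S|$ and $R_D^G(S)\le D\ln|S|$.
\end{corollary}

\begin{proof}
Choose $T$ so that the members of $S$ differ within $T$ steps. Let $s$ be uniform
on $S$ and let $\F_t$ be generated by $s_1,\dots,s_t$. The sum in \eqref{value} is
at least $\sum_t\Ent(s_t\mid\F_{t-1})=\ln|S|$.

For the second claim take $\eta=1$, and let $p$ follow an independent uniform
member of $S$ on each grid. Then $G_D(p)$ splits into $D$ copies of $G_1$, as in
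Subsection~4.1 of \citet{KVB18}. Each copy has regret at most $\ln|S|$ on its
grid.
\end{proof}

Thus the best prior is minimax for $D=1$, and it is always within a factor $D$ of
minimax. We now build a class for which both inequalities of
Corollary~\ref{cor-sandwich} are asymptotically tight.

\section{A Class for Which the Horizon Is Almost Free}
\label{sec-class}

\subsection{Construction}

Fix integers $D\ge2$ and $k\ge32$ with $k>8\ln(Dk)$. Note that $\ln(Dk)>4$. Put
\[
M=\lceil e^k\rceil,\qquad u=2k^2,\qquad J=Dk,\qquad m=kJu=2Dk^4,\qquad
\Lambda=2D^3k^5 .
\]
For $\bm v\in[0,1]^m$ and $\bm c\in\{0,1\}^m$, let $\bm v[\bm c]$ be the
probability of $\bm c$ when the bits are independent with means $v^1,\dots,v^m$.
Let $\bm q=(1-\frac1k,\dots,1-\frac1k)$. We say that $\bm v$ \emph{favors} $\bm c$
if
\[
\bm v[\bm c]>e^{k+5}\,\bm q[\bm c].
\]
The next lemma is the usual random coding argument for list decoding (see
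\citealp{Elias91}).

\begin{lemma}
\label{lem-code}
There is a code $C\subset\{0,1\}^m$ of size $M$ with the following properties.
\begin{enumerate}
\item[(a)] Every codeword has at least $(1-2/k)m$ ones.
\item[(b)] For each $\bm v_0\in[0,1]^m$, fewer than $2m$ codewords are favored by
some $\bm v$ with $\|\bm v-\bm v_0\|_\infty\le 1/m$.
\item[(c)] Fewer than $2m$ codewords take any prescribed values at any $u$
prescribed positions.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $M$ words independently from the distribution $\bm q[\cdot]$. Two of them
coincide with probability at most $M^2(1-1/k)^m<1/4$. By the Chernoff bound, (a)
fails with probability at most $Me^{-m/(3k)}<1/4$.

For $\bm z\in\{0,\frac1m,\dots,1\}^m$, let $E_{\bm z}$ be the set of words favored
by some $\bm v$ with $\|\bm v-\bm z\|_\infty\le2/m$. Taking the supremum over
these $\bm v$, we get
\[
\sum_{\bm c\in E_{\bm z}}\bm q[\bm c]\le e^{-k-5}\sum_{\bm c\in\{0,1\}^m}
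\sup_{\bm v}\bm v[\bm c]\le e^{-k-5}(1+4/m)^m\le e^{-k-1}\le \frac1M .
\]
So at least $2m$ of the words fall in $E_{\bm z}$ with probability at most
$\binom M{2m}M^{-2m}\le1/(2m)!$. Every $\bm v_0$ is within $1/m$ of some $\bm z$.
Hence (b) fails with probability at most $(m+1)^m/(2m)!\le1/m!<1/4$, and a code
with (a) and (b) exists.

For (c), let $\bm v$ equal the prescribed values at the $u$ positions and agree
with $\bm q$ elsewhere. Every word with these values has
$\bm v[\bm c]/\bm q[\bm c]\ge(1-1/k)^{-u}>e^{2k}>e^{k+5}$, so (b) applies.
\end{proof}

We take $\mathcal N=\{0,1\}$ and cut time into \emph{periods} of length
$P=\Lambda Jm$. A period consists of $\Lambda$ \emph{groups}, a group consists of
$J$ \emph{segments} of length $m$, and a segment consists of $m/D$ \emph{blocks}
of $D$ consecutive steps.

For a segment $j$ and a codeword $\bm c$, let $\bm s_{j,\bm c}\in\{0,1\}^P$ be the
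word that equals $\bm c$ on segment $j$ and is zero elsewhere. We identify this
word with its periodic repetition. So the sequence follows expert $0$ except
during one ``season'', in which it follows the schedule $\bm c$. Our class is
\[
S=\bigcup_{j=1}^{\Lambda J}S_j,\qquad S_j=\{\bm s_{j,\bm c}:\bm c\in C\}.
\]
It has $\Lambda JM$ members, and therefore $k\le\ln|S|\le k+7\ln(Dk)$.

\subsection{Upper Bound for the Minimax Regret}

\begin{theorem}
\label{th-upper}
The class $S$ satisfies $R_D^*(S)\le k+30D\ln(Dk)$.
\end{theorem}

The sum in \eqref{value} can count one piece of information $D$ times if that
piece reveals many bits of the codeword at once. Property (b) says that the bits
can be so well predicted only when the codeword lies in a short list. We pay the
factor $D$ just for its position in such a list.

\begin{proof}
We will show that for each $j$
\begin{equation}
R_D^*(S_j)\le k+5+D(3+5\ln m).
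\label{one-segment}
\end{equation}
This suffices. Indeed, regard the optimal algorithms for the classes $S_j$ as
$\Lambda J$ new experts, and merge them by the replicated algorithm $V_D$. This
adds at most $D\ln(\Lambda J)$ to the regret. Since $\ln m\le\ln2+4\ln(Dk)$ and
$\ln(\Lambda J)\le\ln2+6\ln(Dk)$, the total is at most $k+30D\ln(Dk)$.

To prove \eqref{one-segment} we use Theorem~\ref{th-value}. A random member of
$S_j$ is given by a random codeword $\bm X$. Steps outside segment $j$ contribute
nothing to \eqref{value}. Let $\mathcal T$ be the set of the other steps up to
$T$, so that $s_t=X^{i(t)}$ for $t\in\mathcal T$. We must bound
$\sum_{t\in\mathcal T}I(X^{i(t)};\F_t\mid\F_{t-D})$.

\medskip\noindent\emph{An observer who asks questions.}
Consider an observer whose \emph{current vector} is the conditional mean of
$\bm X$ given everything she knows. At step $t=1,\dots,T$ she first learns $\F_t$.
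Then, as long as her current vector favors some codeword $\bm c$ of positive
conditional probability, she takes the first such $\bm c$ in a fixed order and
learns whether $\bm X=\bm c$. After an answer ``yes'' she never asks again. No
codeword is asked about twice.

Let $\G_t$ be her knowledge and $\bm v_t$ her current vector at the end of step
$t$. For $t\le0$ let $\G_t$ be trivial and set $\bm v_t=\bm q$. Let $\tau$ be the
step of the answer ``yes'', and let $\rho$ be the serial number of the question
that received it. If there is no such answer, put $\tau=\infty$ and $\rho=0$.

The value of $\rho$ determines all the answers, so
$\F_t\subset\G_t\subset\F_t\vee\sigma(\rho)$. By the chain rule,
\begin{align*}
I(X^i;\F_t\mid\F_{t-D})&\le I(\G_{t-D};\F_t\mid\F_{t-D})+I(X^i;\F_t\mid\G_{t-D})\\
&\le I(\rho;\F_t\mid\F_{t-D})+I(X^i;\G_t\mid\G_{t-D}).
\end{align*}
The first term equals $\Ent(\rho\mid\F_{t-D})-\Ent(\rho\mid\F_t)\ge0$, and it
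telescopes along each grid. Hence
\begin{equation}
\sum_{t\in\mathcal T}I(X^{i(t)};\F_t\mid\F_{t-D})\le D\Ent(\rho)+
\sum_{t\in\mathcal T}I(X^{i(t)};\G_t\mid\G_{t-D}).
\label{split}
\end{equation}

\medskip\noindent\emph{The first term of \eqref{split}.}
Record the current vector after each arrival of an $\F_t$ and after each answer.
This is a martingale in $[0,1]^m$ of bounded length. Cut it into epochs, starting
a new epoch whenever the vector is more than $1/m$ away, in the maximum norm, from
its value at the start of the present epoch.

Increments over different epochs are orthogonal, and their total variance is at
most $m/4$. So the expected number of completed epochs is at most $m^3/4$. By
Lemma~\ref{lem-code}(b), fewer than $2m$ questions are asked at the vectors of one
epoch. Thus $\E\rho\le2m(1+m^3/4)\le m^4-1$. The geometric law maximizes the
entropy for a given mean, so
\begin{equation}
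\Ent(\rho)\le1+\ln(1+\E\rho)\le1+4\ln m.
\label{rank}
\end{equation}

\medskip\noindent\emph{The second term of \eqref{split}.}
Let $b_t^i$ be the probability that $\bm v_t$ gives to the true bit: it is $v_t^i$
if $X^i=1$, and $1-v_t^i$ otherwise. Then
\[
I(X^i;\G_t\mid\G_{t-D})\le\E\ln\big(b_t^i/b_{t-D}^i\big).
\]
For $t>D$ this is an equality. For $t\le D$ it holds because cross-entropy is at
least entropy. Freeze the process just before the answer ``yes'' by setting
$\tilde b_t^i=b^i_{\min(t,\tau-1)}$. Since $b_t^i=1$ for $t\ge\tau$,
\begin{equation}
\ln\frac{b_t^i}{b_{t-D}^i}=\ln\frac{\tilde b_t^i}{\tilde b_{t-D}^i}
+\mathbf 1\{t-D<\tau\le t\}\,\ln\frac1{b^i_{\tau-1}}.
\label{freeze}
\end{equation}

The sequence $\E\ln\tilde b_t^i$ is nondecreasing in $t$. Indeed, its increment at
$t\ge1$ is $\E[\mathbf 1\{\tau>t\}\ln(b_t^i/b_{t-1}^i)]$. The event $\{\tau>t\}$
belongs to $\G_t$, and the conditional mean of the logarithm given $\G_t$ is a
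relative entropy. For a fixed $i$, the intervals $(t-D,t]$ with $i(t)=i$ are
disjoint, because $P\ge D$. Therefore
\begin{equation}
\sum_{t\in\mathcal T}\E\ln\frac{\tilde b_t^{i(t)}}{\tilde b_{t-D}^{i(t)}}
\le\sum_{i=1}^m\E\ln\frac{\tilde b_T^i}{b_0^i}
=\E\ln\frac{\bm v_{\min(T,\tau-1)}[\bm X]}{\bm q[\bm X]}\le k+5.
\label{frozen-part}
\end{equation}
The last inequality holds because $\bm v_t$ does not favor $\bm X$ when $t<\tau$.

The last term of \eqref{freeze} is present for at most $D$ values of $t$. It is at
most $Z=\max_{i,t}\ln(1/b_t^i)$. Fix $i$ and a bit value $x$, and stop at the first
$t\ge1$ with $\Prob(X^i=x\mid\G_t)<e^{-z}$. The probability that we stop and that
$X^i=x$ is at most $e^{-z}$. Moreover, $b_0^i\ge1/k\ge 1/(2m)$. Hence
$\Prob(Z>z)\le2me^{-z}$ for $z\ge\ln(2m)$, and $\E Z\le1+\ln(2m)$.

Combining this with \eqref{split}, \eqref{rank} and \eqref{frozen-part}, we bound
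the sum by
\[
D(1+4\ln m)+(k+5)+D(1+\ln(2m)),
\]
which gives \eqref{one-segment}.
\end{proof}

\section{Lower Bounds for Aggregating Algorithms}
\label{sec-lower}

We keep the class $S$ of Section~\ref{sec-class} and put
\[
\kappa=k-\ln(2m),\qquad K=\Big(1-\frac{12}k\Big)D\kappa .
\]
Then $K\ge D(\kappa-12)\ge Dk-8D\ln(Dk)>0$. By Lemma~\ref{lem-code}(c), a uniform
codeword takes prescribed values at $u$ prescribed positions with probability at
most $2m/M\le e^{-\kappa}$.

\subsection{Replicated Algorithms}
\label{sub-repl}

Call an algorithm \emph{replicated} if its weights on each grid depend only on the
earlier losses on the same grid. The one-step-ahead rules may be arbitrary.

\begin{proposition}
For $T\ge m$, every replicated algorithm has $R_T(S)>K$ on some sequence of
losses.
\end{proposition}

\begin{proof}
Draw $\bm X$ uniformly from $C$. At a step $t\le m$, give loss $0$ to expert $X^t$
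and loss $\ln(1/\epsilon)$ to the other one. Let all later losses be $0$. The
sequence $\bm s_{1,\bm X}$ loses nothing.

For $t\le m$, the number $e^{-h_t}/(1+\epsilon)$ is a probability assigned to $X^t$
on the basis of the earlier bits of its grid. Each grid contains $m/D\ge u$ bits of
$\bm X$, so their joint entropy is at least $\kappa$. The expected regret is thus
at least $D\kappa-m\ln(1+\epsilon)$, which exceeds $K$ for small $\epsilon$.
\end{proof}

\subsection{Exponential Reweighing with an Arbitrary Prior}
\label{sub-lower}

\begin{theorem}
\label{th-lower}
There is $T_0=T_0(D,k)$ with the following property. For every $T\ge T_0$, every
distribution $p$ on $\{0,1\}^T$ and every $\eta\in(0,1]$, there are losses with
$|l_t^0-l_t^1|\le1/2$ on which algorithm $G_D(p)$ has
\[
R_T(S)>K\ge Dk-8D\ln(Dk).
\]
This also holds for the log loss and the square loss of
Subsection~\ref{sub-loss}.
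\end{theorem}

The idea is as follows. A regret bound $K$ leaves the prior $\eta K$ nats of
information to spend. We make the posterior hesitate between $J$ comparators from
different segments. A sequence drawn from this posterior needs about $k$ nats for
every segment in which it follows the codeword, so it can afford only about
$\eta K/k$ of them. If this number is below $\eta D$, the ones of the sequence are
crowded into few blocks. The algorithm then overreacts to a block of $D$ steps,
none of which it sees in time. The damage is small, but we can repeat it in each of
the $\Lambda$ groups.

For the rest of this subsection we \textbf{assume that the theorem is false}. So
for arbitrarily large $T$ some pair $(p,\eta)$ guarantees $R_T(S)\le K$ whenever
all $|g_t|\le1/2$. We derive a contradiction from three lemmas.

\subsubsection*{Reduction to an exchangeable prior}

We use two classical results. \emph{Ramsey's theorem} says that if the $b$-element
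subsets of a large enough finite set are colored with a given number of colors,
then some $2b$ elements have all their $b$-element subsets of one color. The
\emph{de Finetti--Ryll-Nardzewski theorem} \citep[Theorem~1.1]{Kal05} says that an
infinite random sequence over a finite alphabet, all of whose subsequences have
the same law, is a mixture of i.i.d.\ sequences. Their combination is a standard
way to obtain exchangeable limits.

Let $\mathcal Q$ be the compact set of distributions on $\{0,1\}^P$. For
$Q\in\mathcal Q$ let $\bm\mu(Q)\in[0,1]^P$ be its mean, and let
$\delta_{\bm s}\in\mathcal Q$ be the point mass at $\bm s$. For a probability
measure $\sigma$ on $\mathcal Q$, the symbols $\Prob_\sigma$ and $\E_\sigma$ refer
to a word $\bm y$ obtained by drawing $Q$ from $\sigma$ and then $\bm y$ from $Q$.

A \emph{move} is a vector $\bm g\in[-\frac12,\frac12]^P$ that vanishes outside one
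block. Define
\[
\varphi_{\bm g}(Q)=\E_{\bm y\sim Q}\,e^{\eta\langle\bm g,\bm y\rangle},\qquad
A(\sigma,\bm g)=\sum_{i=1}^P a(\E_\sigma y^i,g^i).
\]

\begin{lemma}
\label{lem-exch}
There are $\eta\in(0,1]$ and a probability measure $\pi$ on $\mathcal Q$ such that,
for all moves $\bm g_1,\dots,\bm g_H$ and all $\bm s\in S$,
\begin{equation}
\sum_{h=1}^H\big[\langle\bm g_h,\bm s\rangle-A(\sigma_{h-1},\bm g_h)\big]\le K.
\label{limit-regret}
\end{equation}
Here $\sigma_h$ is the probability measure proportional to
$\varphi_{\bm g_1}\cdots\varphi_{\bm g_h}\pi$.
\end{lemma}

\begin{proof}
Under a prior $p$, each period carries a random word in $\{0,1\}^P$. Fix $b$.
Partition the laws of $b$-tuples of words into finitely many cells of total
variation diameter at most $1/b$. Color each set of $b$ even-numbered periods by
the cell containing the joint law of its words, listed in the order of time.

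Take a pair $(p,\eta)$ from our assumption with $T$ large enough for Ramsey's
theorem. Keep the first $b$ of the resulting $2b$ periods, and call their words
$\bm Y_1,\dots,\bm Y_b$. Any increasing tuple of kept periods is an initial part of
a $b$-element subset of the $2b$ periods. So any two such tuples of equal length
have laws within $1/b$ of each other.

Let $b\to\infty$ along a subsequence on which $\eta$ converges in $[0,1]$ and the
law of $(\bm Y_1,\dots,\bm Y_H)$ converges for every $H$. The limits are the
marginals of an infinite sequence all of whose subsequences have the same law. It
is therefore a mixture of i.i.d.\ sequences. Let $\pi$ be the mixing measure.

Now use the coordinates of $\bm g_h$ as the advantages of expert $1$ in the $h$-th
kept period, and use advantage $0$ at all other steps. Steps with advantage $0$ do
not change the regret. During the block of $\bm g_h$ the algorithm has seen all the
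earlier moves, since a whole period separates them from $\bm g_h$. It has seen
nothing of $\bm g_h$, since a block has length $D$. So at position $i$ of this block
it gives expert $1$ the weight
\[
\frac{\E_p\big[Y_h^i\exp\big(\eta\sum_{h'<h}\langle\bm g_{h'},\bm Y_{h'}\rangle
\big)\big]}{\E_p\big[\exp\big(\eta\sum_{h'<h}\langle\bm g_{h'},\bm Y_{h'}\rangle
\big)\big]}.
\]
This tends to $\E_{\sigma_{h-1}}y^i$. By \eqref{two-experts}, the bound
$R_T(S)\le K$ gives \eqref{limit-regret} in the limit.

It remains to exclude $\eta=0$, in which case all $\sigma_h$ equal $\pi$. As
$|S|\ge2$, there are $\bm s\in S$ and $i$ with $d=s^i-\E_\pi y^i\ne0$. By
\eqref{a1}, the move whose only nonzero coordinate is $g^i=d/2$ adds at least
$d^2/2-d^2/8>0$ to \eqref{limit-regret}. Repeating it gives a contradiction.
\end{proof}

\subsubsection*{Slow changes of the posterior are free}

Fix $\eta$ and $\pi$ from Lemma~\ref{lem-exch}. Define
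\[
\gap(\sigma,\bm g)=\frac1\eta\ln\E_\sigma e^{\eta\langle\bm g,\bm y\rangle}
-A(\sigma,\bm g).
\]
This is a version for blocks of the mixability gap of \citet{dREGK14}. It is
continuous under weak convergence of $\sigma$.

Besides moves we allow an idealized operation, the \emph{shift} by a vector
$\bm\theta\in\mathbb R^P$. A \emph{play} is a finite sequence of moves and shifts.
It updates a function $F$ on $\mathcal Q$, initially $F=1$, and its current
posterior is the probability measure $\sigma\propto F\pi$. A move $\bm g$ earns
$\gap(\sigma,\bm g)$ and then multiplies $F$ by $\varphi_{\bm g}$. A shift earns
nothing and multiplies $F$ by $e^{\langle\bm\theta,\bm\mu\rangle}$.

\begin{lemma}
\label{lem-budget}
Every play earns at most $K$ in total. Moreover,
$\pi(\{\delta_{\bm s}\})\ge e^{-\eta K}$ for all $\bm s\in S$.
\end{lemma}

\begin{proof}
Let $U$ be the total earned by a play and let $F$ be its final function. We claim
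that for all $\bm s\in S$
\begin{equation}
U+\frac1\eta\ln\frac{F(\delta_{\bm s})}{\int F\,d\pi}\le K.
\label{budget}
\end{equation}
For a play without shifts this is \eqref{limit-regret}, because
$F(\delta_{\bm s})=\prod_he^{\eta\langle\bm g_h,\bm s\rangle}$ and
$\int F\,d\pi=\prod_h\E_{\sigma_{h-1}}e^{\eta\langle\bm g_h,\bm y\rangle}$.

In general, take a large integer $b$ and replace each shift $\bm\theta$ by $bP/D$
moves: for every block, play $b$ times the restriction of $\bm\theta/(\eta b)$ to
that block. By Hoeffding's lemma and \eqref{a1}, each of these moves has
\[
\ln\varphi_{\bm g}(Q)=\eta\langle\bm g,\bm\mu(Q)\rangle+O(b^{-2}),\qquad
\gap(\sigma,\bm g)=O(b^{-2}),
\]
uniformly in $Q$ and $\sigma$. Together they earn $O(1/b)$ and multiply $F$ by
$e^{\langle\bm\theta,\bm\mu\rangle+O(1/b)}$. As $b\to\infty$, the posteriors at the
original moves therefore converge to those of the original play, and so do $U$ and
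the final $F$. This proves \eqref{budget}.

Now append to the play a shift with $\theta^i=b(2s^i-1)$. It satisfies
$\langle\bm\theta,\bm\mu(Q)-\bm s\rangle=-b\|\bm\mu(Q)-\bm s\|_1$, and
$\bm\mu(Q)=\bm s$ only for $Q=\delta_{\bm s}$. Letting $b\to\infty$ in
\eqref{budget} and using dominated convergence, we get
\[
U+\frac1\eta\ln\frac1{\pi(\{\delta_{\bm s}\})}\le K.
\]
The logarithm is nonnegative, which gives the first claim. The empty play gives
the second.
\end{proof}

\subsubsection*{Every group contains a profitable move}

Let $\pi_{\bm\theta}$ be the probability measure proportional to
$e^{\langle\bm\theta,\bm\mu\rangle}\pi$.

\begin{lemma}
\label{lem-group}
For every group there are a move $\bm g$ supported in this group and a weak limit
$\sigma^*$ of measures of the form $\pi_{\bm\theta}$ such that $\bm y$ vanishes
outside the group $\Prob_{\sigma^*}$-almost surely, and
\[
\gap(\sigma^*,\bm g)\ge\frac1{2D^2k^4}.
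\]
\end{lemma}

\begin{proof}
Number the segments of the group by $j=1,\dots,J$. Call such a segment
\emph{heavy} for a word $\bm y$ if $\bm y$ has at least $u$ ones in it. Let
$r(\bm y)$ be the number of heavy segments.

\medskip\noindent\emph{Choice of codewords.}
For codewords $\bm c_1,\dots,\bm c_J$ put
$\bm\mu^*=\frac1J\sum_{j}\bm s_{j,\bm c_j}$. Say that $\bm y$ is
\emph{consistent} if it vanishes wherever $\bm\mu^*$ does. For independent uniform
codewords, a fixed $\bm y$ is consistent with probability at most
$e^{-\kappa r(\bm y)}$, since each heavy segment prescribes at least $u$ bits of its
codeword. By averaging, we can fix the codewords so that
\begin{equation}
\E_\pi\big[e^{\kappa r(\bm y)}\,\mathbf 1\{\bm y\text{ is consistent}\}\big]\le1.
\label{guess}
\end{equation}

\medskip\noindent\emph{Choice of the posterior.}
Let $\Phi(\bm\theta)=\ln\int e^{\langle\bm\theta,\bm\mu\rangle}d\pi$. By
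Lemma~\ref{lem-budget},
\[
\Phi(\bm\theta)\ge\max_j\langle\bm\theta,\bm s_{j,\bm c_j}\rangle-\eta K
\ge\langle\bm\theta,\bm\mu^*\rangle-\eta K.
\]
For $\beta>0$ let $\bm\theta$ maximize
$\langle\bm\theta,\bm\mu^*\rangle-\Phi(\bm\theta)-\frac\beta2\|\bm\theta\|_2^2$.
The gradient vanishes there, so
$\E_{\pi_{\bm\theta}}\bm y=\bm\mu^*-\beta\bm\theta$. Consequently,
\[
0\le\KL(\pi_{\bm\theta}\|\pi)=\langle\bm\theta,\bm\mu^*-\beta\bm\theta\rangle
-\Phi(\bm\theta)\le\eta K-\beta\|\bm\theta\|_2^2 .
\]
This gives $\|\beta\bm\theta\|_2^2\le\beta\eta K$. By data processing it also gives
$\KL(\Prob_{\pi_{\bm\theta}}\|\Prob_\pi)\le\eta K$. Let $\sigma^*$ be a weak limit
point of these measures as $\beta\to0$. Since relative entropy is lower
semicontinuous,
\[
\E_{\sigma^*}\bm y=\bm\mu^*,\qquad \KL(\Prob_{\sigma^*}\|\Prob_\pi)\le\eta K.
\]
In the rest of the proof $\E$ means $\E_{\sigma^*}$. The first relation shows that
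$\bm y$ is almost surely consistent, so it vanishes outside the group. Apply
\eqref{gibbs} with $f=\kappa r$ on consistent words and $f=-\infty$ elsewhere. By
\eqref{guess},
\begin{equation}
\E\,r(\bm y)\le\eta K/\kappa=(1-12/k)\,\eta D.
\label{few-heavy}
\end{equation}

\medskip\noindent\emph{Choice of the block.}
Let $y(B)$ be the number of ones of $\bm y$ in a block $B$. By
Lemma~\ref{lem-code}(a), the word $\bm y$ has at least $(1-2/k)m$ ones on average.
Segments that are not heavy hold at most $Ju=m/k$ of them. The heavy segments
consist of $r(\bm y)m/D$ blocks. So the Cauchy--Schwarz inequality gives
\[
(1-3/k)^2m^2\le\frac mD\,\E\,r(\bm y)\sum_B\E\,y(B)^2 ,
\]
where the sum runs over the $Jm/D=km$ blocks of the group. By \eqref{few-heavy},
for one of these blocks the variable $Y=y(B)$ satisfies
\begin{equation}
\eta\,\E Y^2\ge\frac1k\cdot\frac{(1-3/k)^2}{1-12/k}\ge\frac1k+\frac6{k^2},
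\qquad\text{while}\qquad \E Y\le\frac DJ=\frac1k .
\label{crowded}
\end{equation}

\medskip\noindent\emph{Choice of the move.}
Let $\bm g$ equal $\varepsilon=1/(Dk)$ on this block. Put
$x=\E e^{\eta\varepsilon Y}-1$. Since $0\le\eta\varepsilon Y\le1$,
\[
\eta\varepsilon\,\E Y+\tfrac12\eta^2\varepsilon^2\,\E Y^2\le x\le
2\eta\varepsilon\,\E Y .
\]
From $\ln(1+x)\ge x-x^2/2$ and $\eta\le1$ we get
\[
\frac1\eta\ln\E e^{\eta\varepsilon Y}\ge\varepsilon\,\E Y
+\frac{\varepsilon^2}2\big(\eta\,\E Y^2-4(\E Y)^2\big).
\]
By \eqref{a2},
$A(\sigma^*,\bm g)\le(\varepsilon+\varepsilon^2/2+\varepsilon^3)\E Y$. We subtract,
and use \eqref{crowded} and $2\varepsilon\le1/k$:
\[
\gap(\sigma^*,\bm g)\ge\frac{\varepsilon^2}2\Big(\eta\,\E Y^2
-(1+2\varepsilon)\E Y-4(\E Y)^2\Big)\ge\frac{\varepsilon^2}{2k^2}
=\frac1{2D^2k^4}.\qedhere
\]
\end{proof}

\subsubsection*{Adding up the groups}

A move leaves a trace on the posterior that no shift needs to be able to remove.
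This trace could protect the algorithm against a repetition of the same move. The
class has many groups so that we never have to repeat one.

\begin{proof}[Proof of Theorem~\ref{th-lower}]
For $\ell=1,\dots,\Lambda$ let $\bm g_\ell$ and $\sigma_\ell^*$ be given by
Lemma~\ref{lem-group} for group $\ell$. Consider the play whose $\ell$-th stage
consists of a shift by some $\bm\theta_\ell$, the move $\bm g_\ell$, and a shift by
$-\bm\theta_\ell-\eta\bm g_\ell$. This stage multiplies $F$ by
\[
\psi_\ell(Q)=\varphi_{\bm g_\ell}(Q)\,e^{-\eta\langle\bm g_\ell,\bm\mu(Q)\rangle}.
\]
The function $\psi_\ell$ is continuous and positive, and it does not depend on
$\bm\theta_\ell$. It equals $1$ at every $Q$ concentrated on words that vanish on
group $\ell$.

Just before the move $\bm g_\ell$, the posterior is proportional to
$\psi_1\cdots\psi_{\ell-1}\,\pi_{\bm\theta_\ell}$. Let $\bm\theta_\ell$ run through
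a sequence along which $\pi_{\bm\theta_\ell}\to\sigma_\ell^*$ weakly. Under
$\Prob_{\sigma_\ell^*}$ the word vanishes on all other groups, so
$\psi_1\cdots\psi_{\ell-1}=1$ holds $\sigma^*_\ell$-almost surely. Hence the
posterior also tends to $\sigma_\ell^*$, and the total earned by the play tends to
\[
\sum_{\ell=1}^\Lambda\gap(\sigma_\ell^*,\bm g_\ell)\ge\frac\Lambda{2D^2k^4}=Dk>K.
\]
This contradicts Lemma~\ref{lem-budget}. The loss function entered only through
the continuity of $a$ and the inequalities \eqref{a1} and \eqref{a2}, so the proof
covers all three losses.
\end{proof}

\begin{corollary}
\label{cor-ratio}
For every horizon $D\ge1$,
\[
\sup_{S}\ \frac{R_D^G(S)}{R_D^*(S)}=D,
\]
where $S$ runs over all classes with at least two members. The supremum does not
change if only periodic sequences of two experts are allowed.
\end{corollary}

\begin{proof}
Corollary~\ref{cor-sandwich} bounds the ratio by $D$. For $D=1$ both regrets equal
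$\ln|S|$, since the lower bound in Appendix~\ref{app-value} uses a game of one
fixed length. For $D\ge2$, Theorems~\ref{th-upper} and~\ref{th-lower} give a ratio
of at least $(Dk-8D\ln(Dk))/(k+30D\ln(Dk))$. This tends to $D$ as $k\to\infty$.
\end{proof}

\section{Conclusion}

For one-step-ahead forecasting, an optimal aggregating algorithm can always be
obtained by choosing a prior on sequences of experts. We have shown that this
fails at every horizon $D\ge2$. On our classes, sharing information between the
grids removes almost the whole cost of the horizon, which supports the interest of
\citet{KVB18} in non-replicated methods. Yet no prior makes $G_D(p)$ share it well
enough to improve the leading term of replication. In particular, no sharper
analysis of $G_D(p)$ can give a time-independent bound that is within a factor
smaller than $D$ of minimax for all classes.

Two parts of the argument are not effective. The optimal algorithm comes from
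duality, and we do not give a fast implementation. The length $T_0$ comes from
Ramsey's theorem and compactness, and we do not estimate it. It remains open
whether the same gap appears in games of length polynomial in $D$ and $\ln|S|$.

\appendix
\section{Minimax Regret of Long-Term Forecasting against a Class}
\label{app-value}

Here we prove Theorem~\ref{th-value}. Let $W$ be the supremum in \eqref{value}.

\begin{proof}[Proof that some algorithm guarantees regret $W$]
An algorithm assigns a point of $\Delta_N$ to each step and each history visible at
that step. So the algorithms form a convex set that is compact in the product
topology. Call a finite sequence of loss vectors together with a member of $S$ a
\emph{scenario}. The regret in a scenario is a continuous convex function of
finitely many of the algorithm's weight vectors. By compactness, it is enough to
find an algorithm with regret at most $W$ in finitely many given scenarios.

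Pad these scenarios with zero losses to a common length $T$, which does not change
the regret. By the minimax theorem, it is enough to achieve expected regret at most
$W$ under each distribution on them.

Fix such a distribution. Let $\F_t$ be generated by $\bm l_1,\dots,\bm l_t$. Let
$\bm w_t$ and $\bm\alpha_t$ be the conditional laws of $s_t$ given $\F_{t-D}$ and
given $\F_t$, respectively. The weights $\bm w_t$ are allowed by the protocol. By
\eqref{gibbs} with $f(n)=-l_t^n$,
\[
\E\big[h_t-l_t^{s_t}\mid\F_t\big]\le\KL(\bm\alpha_t\|\bm w_t).
\]
The mean of the right-hand side is $I(s_t;\F_t\mid\F_{t-D})$, and the sum of these
terms is at most $W$.
\end{proof}

\begin{proof}[Proof that no algorithm guarantees less than $W$]
Take $T$, a random $s$ and a filtration as in the theorem. Put
\[
f_t^n=\frac{\Prob(s_t=n\mid\F_t)}{\Prob(s_t=n\mid\F_{t-D})},\qquad
l_t^n=c-\ln(f_t^n+\epsilon).
\]
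Here $0/0=0$, $\epsilon>0$, and the constant $c$ makes all the losses nonnegative.
The weights $\bm w_t$ of any algorithm are $\F_{t-D}$-measurable, and
$\E[f_t^n\mid\F_{t-D}]\le1$. By Jensen's inequality,
$\E h_t\ge c-\ln(1+\epsilon)$. On the other hand,
\[
\E\,l_t^{s_t}\le c-\E\ln f_t^{s_t}=c-I(s_t;\F_t\mid\F_{t-D}).
\]
So in this game of length $T$ the expected regret is at least
$\sum_tI(s_t;\F_t\mid\F_{t-D})-T\ln(1+\epsilon)$. It remains to let $\epsilon\to0$
and take the supremum.
\end{proof}

\end{document}
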